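\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{A short proof of the convergence bound for\\ relaxed proximal-point Langevin sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the non-asymptotic Wasserstein bound of Klatzer, Dobson, Altmann, Pereyra, Sanz-Serna and Zygalakis for the Implicit Midpoint Langevin Algorithm and the family of $\theta$-methods that contains it. The proof rests on one observation: exact Hamiltonian Monte Carlo with integration time $\sqrt{2\delta}$ is itself an inexact run of the algorithm with step size $\delta$. This run preserves the target and its velocity is standard Gaussian at all times, so its residual is bounded by a single elementary integral. The argument needs no Brownian motion, no stochastic differential equation and no moment estimate for the gradient of the potential. It covers every $\theta\in[0,1]$, every step size and inexact implicit steps. The resulting bound is also slightly stronger than the original, since one of its two discretisation terms disappears.
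\end{abstract}

\section{Introduction}

Bayesian inference in imaging calls for samples from posterior distributions that are high-dimensional and badly conditioned. Explicit methods such as the Unadjusted Langevin Algorithm (ULA) are then restricted to very small steps, which has motivated the study of implicit methods \cite{HSR21,K24}. Klatzer et al.\ \cite{K24} proposed a family of stochastic relaxed proximal-point iterations indexed by $\theta$, in which $\theta=1/2$ gives the Implicit Midpoint Langevin Algorithm (IMLA). Their main result, \cite[Theorem 3.3]{K24}, bounds the $2$-Wasserstein error for strongly log-concave targets. It has a sharp contraction factor, places no restriction on the step size $\delta$, and allows the implicit steps to be solved approximately.

The relevant earlier analyses fall into three groups. The first couples the algorithm with a stationary Langevin diffusion and adds up the local errors using a contraction estimate. This was done for ULA in \cite{DK19,DM19}, for implicit schemes in \cite{HSR21}, and in a general framework in \cite{SZ21}. The proof in \cite{K24} belongs to this group, and it is the simplest proof of the full theorem that we know of.

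The second group obtains finer information for particular schemes. For ULA with $\delta\le 1/L$, where $L$ is the Lipschitz constant of the gradient, the bias bounds of \cite{DMM19,DK26,PW26} are of better order than the one proved here. For $\theta=1/2$, Wang and Lu \cite{WL26} treat preconditioning and $C^{1,1}$ potentials, with a bias bound for $\delta\le 2/L$, and Dobson et al.\ \cite{D26} prove geometric ergodicity when the gradient may grow superlinearly. These results do not cover the whole range of $\theta$ and $\delta$ in \cite[Theorem 3.3]{K24}.

The third group uses Hamiltonian dynamics. It is classical that a ULA step is a single leapfrog step of Hamiltonian Monte Carlo (HMC) \cite{Neal11}, a fact exploited in \cite{WSC22,CG23} to study the Metropolis-adjusted Langevin algorithm. Comparison with exact HMC is also the usual way to bound the bias of unadjusted HMC (see, e.g., \cite{DE24,BM22}).

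In this paper we borrow the comparison process of the third group to prove the theorem of \cite{K24}. The contraction step, a few lines of linear algebra, is that of \cite{HSR21,K24} and is reproved below. Our contribution is the treatment of the bias, where Liouville's theorem and conservation of energy replace both the theory of the Langevin diffusion and the gradient moment lemma of \cite{DK19}.

Section \ref{sec:problem} recalls the algorithm and the bound to be proved. Section \ref{sec:coupling} introduces the coupling and states the results, and Section \ref{sec:conclusion} compares the two arguments. Complete proofs are in the Appendix.

\section{Problem Statement}\label{sec:problem}

\subsection{Sampling by relaxed proximal-point iterations}

Let $\pi(x)\propto e^{-U(x)}$ on $\R^d$. Throughout, $U\in C^2$ is $m$-strongly convex with $L$-Lipschitz gradient, that is,
\begin{equation}\label{eq:hessian}
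mI\preceq\nabla^2U(x)\preceq LI\qquad\text{for all }x\in\R^d,
\end{equation}
where $0<m\le L$. We write $\kappa=L/m$ and $\norm{Z}_{L^2}=(\mathbb{E}\norm{Z}^2)^{1/2}$. The distance $W_2(\mu,\nu)$ is the infimum of $\norm{X-Y}_{L^2}$ over all couplings of $X\sim\mu$ and $Y\sim\nu$.

Fix $\delta>0$ and $\theta\in[0,1]$, and let $\xi_1,\xi_2,\dots$ be independent $\mathcal N(0,I)$ vectors, independent of the initial state $X_0$. The algorithm of \cite{K24} obtains $X_{n+1}$ by minimising $F(\,\cdot\,;X_n,\xi_{n+1})$, where
\[
F(x;u,z)=\theta^{-1}U(\theta x+(1-\theta)u)+\frac{1}{2\delta}\norm{x-u-\sqrt{2\delta}\,z}^2 .
\]
We only need the gradient of $F$ in $x$, which is given by
\begin{equation}\label{eq:gradF}
\delta\nabla F(x;u,z)=x-u-\sqrt{2\delta}\,z+\delta\nabla U(\theta x+(1-\theta)u).
\end{equation}
For $\theta=0$, which corresponds to ULA, we take \eqref{eq:gradF} as the definition of $\nabla F$. A \emph{run with tolerance} $\varepsilon\ge0$ is any sequence of random vectors $(X_n)_{n\ge0}$ such that
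\begin{equation}\label{eq:tolerance}
\norm{\nabla F(X_{n+1};X_n,\xi_{n+1})}_{L^2}\le\varepsilon\qquad\text{for all }n\ge0 .
\end{equation}
In \cite{K24} the tolerance is imposed on every realisation, which implies \eqref{eq:tolerance}. We denote the law of $X_n$ by $Q_n$.

\subsection{The non-asymptotic bound}

Define the contraction factor
\begin{equation}\label{eq:C}
C=\max_{z\in[m\delta,L\delta]}\left|\frac{1-(1-\theta)z}{1+\theta z}\right| .
\end{equation}
For $Q_0$ with finite second moments, \cite[Theorem 3.3]{K24} asserts that
\begin{equation}\label{eq:original}
W_2(Q_n,\pi)\le C^nW_2(Q_0,\pi)+\frac{1-C^{n+1}}{1-C}\,
\frac{\frac12\delta^2L^{3/2}\sqrt d+\frac23L\delta^{3/2}\sqrt{2d}+\varepsilon\delta}{1+\theta\delta m},
\end{equation}
where the first fraction is read as $n+1$ if $C=1$.

\section{Proposed coupling: exact HMC as an inexact run}\label{sec:coupling}

Put $T=\sqrt{2\delta}$. By \eqref{eq:gradF}, an exactly solved step of the algorithm reads
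\[
X_{n+1}=X_n+T\xi_{n+1}-\frac{T^2}{2}\nabla U(\theta X_{n+1}+(1-\theta)X_n).
\]
This is the position at time $T$ of a particle that leaves $X_n$ with velocity $\xi_{n+1}$, when the force $-\nabla U$ is frozen at one point. We compare it with a particle that feels the true force. Let $Y_0\sim\pi$ be independent of $(\xi_n)_{n\ge1}$, and define recursively
\begin{equation}\label{eq:hmc}
Y_{n+1}=q_T,\qquad\text{where}\quad \dot q_t=p_t,\quad \dot p_t=-\nabla U(q_t),\quad (q_0,p_0)=(Y_n,\xi_{n+1}).
\end{equation}
This is the exact HMC chain, with the algorithm's own noise as its momenta. It is used only in the analysis.

\subsection{Analysis of the comparison chain}

The chain \eqref{eq:hmc} stays at $\pi$, and it passes the stopping test \eqref{eq:tolerance} with an explicit tolerance.

\begin{proposition}\label{prop:hmc}
For every $n\ge0$ we have $Y_n\sim\pi$ and
\[
\norm{\nabla F(Y_{n+1};Y_n,\xi_{n+1})}_{L^2}\le\frac{1+\theta}{3}L\sqrt{2d\delta}.
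\]
\end{proposition}

The proof is given in Appendix \ref{app:hmc}. Discretisation error and solver error are now quantities of the same kind, and it remains only to compare two inexact runs driven by the same noise.

\subsection{Convergence in the strongly log-concave case}

\begin{theorem}\label{thm:main}
Let $U\in C^2$ satisfy \eqref{eq:hessian}, let $\theta\in[0,1]$ and $\delta>0$, and let $(X_n)$ be a run with tolerance $\varepsilon$ whose initial law $Q_0$ has finite second moments. Then, for all $n\ge0$ and with $C$ given by \eqref{eq:C},
\begin{equation}\label{eq:main}
W_2(Q_n,\pi)\le C^nW_2(Q_0,\pi)+\Bigg(\sum_{k=0}^{n-1}C^k\Bigg)
\frac{\frac{1+\theta}{3}L\delta^{3/2}\sqrt{2d}+\varepsilon\delta}{1+\theta\delta m}.
\end{equation}
In particular, \eqref{eq:original} holds.
\end{theorem}

The proof is given in Appendix \ref{app:main}. The term $\frac12\delta^2L^{3/2}\sqrt d$ of \eqref{eq:original} is absent from \eqref{eq:main}. It is the larger of the two discretisation terms when $\delta>32/(9L)$, and such steps are the reason for using an implicit method. The next proposition makes the gain explicit for IMLA, up to the step size $\delta_*=2/\sqrt{Lm}$ recommended in \cite{K24}.

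\begin{proposition}\label{prop:imla}
In the setting of Theorem \ref{thm:main}, let $\theta=1/2$ and $\delta\le\delta_*$. Then
\[
W_2(Q_n,\pi)\le e^{-nm\delta}\,W_2(Q_0,\pi)+\kappa\sqrt{\frac{d\delta}{2}}+\frac{\varepsilon}{m}.
\]
\end{proposition}

The proof is given in Appendix \ref{app:imla}. For $\delta=\delta_*$ and $\varepsilon=0$, the initial error decays like $e^{-2n/\sqrt\kappa}$ and the bias is at most $\kappa^{3/4}\sqrt{d/m}$, whereas \eqref{eq:original} gives $(\kappa+\frac43\kappa^{3/4})\sqrt{d/m}$. For $\theta=1/2$ and $\delta\le2/L$, the one-step term $L\delta^{3/2}\sqrt{d/2}$ already appears in \cite[Theorem 6]{WL26}, together with a remainder of order $\delta^2$.

\section{Discussion and conclusions}\label{sec:conclusion}

We have proved \cite[Theorem 3.3]{K24} by viewing exact HMC as an inexact run of the algorithm. The original proof relies on three outside results: existence and uniqueness for the Langevin stochastic differential equation, invariance of $\pi$ under that diffusion, and the estimate $\mathbb{E}_\pi\norm{\nabla U}^2\le Ld$ of \cite[Lemma 3]{DK19}. In their place we use one fact about ordinary differential equations, namely that a divergence-free Lipschitz field has a volume-preserving flow.

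The computation is shorter as well. An increment of the diffusion has a drift part and a Brownian part, which are estimated separately in \cite{K24} and produce the two discretisation terms of \eqref{eq:original}. An increment of the Hamiltonian path is the integral of a velocity whose law is exactly $\mathcal N(0,I)$, so the size of $\nabla U$ never has to be estimated.

We do not claim that the bias in \eqref{eq:main} is sharp. A natural question for future work is whether the first-order bias bound of \cite{PW26} for ULA extends to large implicit steps.

\appendix
\section{Appendix}

Sections \ref{app:hmc} and \ref{app:main} together form the whole proof of Theorem \ref{thm:main}. We use the following classical fact. A globally Lipschitz $C^1$ vector field generates a flow of $C^1$ diffeomorphisms defined for all times, and this flow preserves Lebesgue measure if the field has zero divergence (Liouville's theorem \cite[\S16]{Arnold}).

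\subsection{Proof of Proposition \ref{prop:hmc}}\label{app:hmc}

\begin{proof}
The field $(q,p)\mapsto(p,-\nabla U(q))$ is $C^1$, globally Lipschitz and divergence-free, so its flow preserves Lebesgue measure. The flow also conserves $U(q)+\norm{p}^2/2$, whose time derivative is $\nabla U(q)\cdot p-p\cdot\nabla U(q)=0$. It therefore preserves $\pi\otimes\mathcal N(0,I)$, which has density proportional to $e^{-U(q)-\norm{p}^2/2}$.

Suppose that $Y_n\sim\pi$, as is the case for $n=0$. Since $Y_n$ is a function of $Y_0,\xi_1,\dots,\xi_n$, it is independent of $\xi_{n+1}$. Hence the path in \eqref{eq:hmc} satisfies $(q_t,p_t)\sim\pi\otimes\mathcal N(0,I)$ for every $t$. This gives $Y_{n+1}\sim\pi$, which proves the first claim by induction. By Minkowski's inequality it also gives
\begin{equation}\label{eq:increment}
\norm{q_t-q_s}_{L^2}\le\int_s^t\norm{p_r}_{L^2}\,dr=(t-s)\sqrt d,\qquad 0\le s\le t\le T .
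\end{equation}

By Taylor's formula, $q_T-q_0-T\xi_{n+1}=-\int_0^T(T-t)\nabla U(q_t)\,dt$. Since $\delta=\int_0^T(T-t)\,dt$, formula \eqref{eq:gradF} becomes
\[
\delta\nabla F(Y_{n+1};Y_n,\xi_{n+1})=\int_0^T(T-t)\big[\nabla U(\theta q_T+(1-\theta)q_0)-\nabla U(q_t)\big]\,dt .
\]
The two arguments of $\nabla U$ differ by $\theta(q_T-q_t)+(1-\theta)(q_0-q_t)$. By the Lipschitz property of $\nabla U$ and \eqref{eq:increment}, the $L^2$ norm of the right-hand side is thus at most
\[
L\sqrt d\int_0^T(T-t)\big[\theta(T-t)+(1-\theta)t\big]\,dt=\frac{1+\theta}{6}L\sqrt d\,T^3 .
\]
Dividing by $\delta=T^2/2$ gives the second claim.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

\begin{proof}
Let $\gamma$ be any coupling of $Q_0$ and $\pi$. Draw $Y_0$ from the conditional law $\gamma(\,\cdot\mid X_0)$, using fresh randomness independent of everything else. Then $(X_0,Y_0)\sim\gamma$ and $Y_0$ is independent of $(\xi_n)$. Define $(Y_n)$ by \eqref{eq:hmc} and set
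\[
D_n=X_n-Y_n,\qquad E_n=\delta\nabla F(X_{n+1};X_n,\xi_{n+1})-\delta\nabla F(Y_{n+1};Y_n,\xi_{n+1}).
\]
By \eqref{eq:tolerance} and Proposition \ref{prop:hmc}, $\norm{E_n}_{L^2}\le\varepsilon\delta+\frac{1+\theta}{3}L\delta^{3/2}\sqrt{2d}$.

For any $a,b\in\R^d$ we have $\nabla U(a)-\nabla U(b)=H(a-b)$, where $H=\int_0^1\nabla^2U(b+s(a-b))\,ds$ is symmetric with eigenvalues in $[m,L]$. Take $a=\theta X_{n+1}+(1-\theta)X_n$ and $b=\theta Y_{n+1}+(1-\theta)Y_n$. The noise cancels in $E_n$, and \eqref{eq:gradF} yields
\[
(I+\theta\delta H)D_{n+1}=(I-(1-\theta)\delta H)D_n+E_n .
\]
Diagonalising $H$ shows that $(I+\theta\delta H)^{-1}(I-(1-\theta)\delta H)$ has operator norm at most $C$, and that $(I+\theta\delta H)^{-1}$ has operator norm at most $(1+\theta\delta m)^{-1}$. Both bounds hold for every realisation, so
\[
\norm{D_{n+1}}_{L^2}\le C\norm{D_n}_{L^2}+\frac{\frac{1+\theta}{3}L\delta^{3/2}\sqrt{2d}+\varepsilon\delta}{1+\theta\delta m}.
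\]
Since $Y_n\sim\pi$, we have $W_2(Q_n,\pi)\le\norm{D_n}_{L^2}$. Iterating the recursion and taking the infimum over $\gamma$ proves \eqref{eq:main}. Finally, \eqref{eq:original} follows because $\frac{1+\theta}{3}\le\frac23$ and $\sum_{k=0}^{n-1}C^k\le\frac{1-C^{n+1}}{1-C}$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:imla}}\label{app:imla}

\begin{proof}
Put $\alpha=m\delta/2$ and $\beta=L\delta/2$, so that $\delta\le\delta_*$ means $\alpha\beta\le1$. Then $C$ is the maximum of $|r|$ on $[\alpha,\beta]$, where $r(s)=(1-s)/(1+s)$. The function $r$ is decreasing and
\[
r(\alpha)+r(\beta)=\frac{2(1-\alpha\beta)}{(1+\alpha)(1+\beta)}\ge0,
\]
so $C=r(\alpha)\le e^{-2\alpha}=e^{-m\delta}$. Moreover, $(1-C)(1+\alpha)=m\delta$. The claim follows on bounding the sum in \eqref{eq:main} by $(1-C)^{-1}$.
\end{proof}

\end{document}
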